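\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{A threshold proof of the universal bounds for imaging in scattering media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sharp bounds of Byrnes and Foreman on the mean channel capacity per photon of a lossless random medium with $N$ modes, illuminated and detected in its transmission eigenbasis. The bounds hold for every ensemble with a given mean transmittance. A single uniform random threshold declares each mode open or closed, and the upper bound follows by counting the possible outputs and averaging. No optimisation problem has to be solved. The same argument recovers their bounds on the variance and on the mutual information of a fixed source. It also gives the sharp upper bound on the mean mutual information in closed form, where previously a numerical maximisation was required.
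\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Light that has crossed an opaque medium still carries information about its source, and images can be recovered from it by means of a measured transmission matrix \cite{Popoff} or speckle correlations \cite{Bertolotti}. How much can be recovered is limited by the medium, whatever algorithm is used. Mutual information and channel capacity express this limit, and have been evaluated for particular statistical models of diffuse wave propagation \cite{Moustakas,Skipetrov}.

Byrnes and Foreman \cite{BF} showed that no such statistical model is needed. For a lossless medium addressed in its eigenbasis, they found the best possible bounds on the mean capacity at a given mean transmittance, together with bounds on the mutual information and on the variances. Their derivation, the only one known to us, has four stages. Convexity in the eigenvalues is established from a Hessian. The capacity is then bounded by a weighted sum over the $2^N$ bimodal media, whose modes are all fully open or fully closed. The capacity of each of these is found with Lagrange multipliers. Lastly the weights are optimised by eliminating two of them and inspecting the sign of a function of two indices.

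Here we replace these four stages by the two lines of \eqref{eq:threshold} and \eqref{eq:average}. We keep the idea of Ref.~\cite{BF} that bimodal media are extremal, but generate them by comparing all eigenvalues with one random threshold, which is disclosed to the observer. The ingredients are classical. Writing a channel as a deterministic function of its input and of independent noise is known as functional representation \cite{ElGamal}. Disclosing the noise bounds the capacity by the mean logarithm of the number of outputs, a quantity studied for general channels by Yang \emph{et al.}~\cite{Yang}. Averaging over threshold sets is the construction behind the Lov\'asz extension of a set function \cite{Lovasz}. Our contribution is to combine these ideas with the concavity of the output count's logarithm, which removes the calculations from the scattering problem. No result of these works is assumed. The main proof uses only Jensen's inequality and two elementary facts \cite{Cover}: conditioning does not increase entropy, and a variable with $n$ values has entropy at most $\log n$.

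Section~\ref{sec:info} describes the model. Section~\ref{sec:bounds} states the main result and proves it, including its sharpness, before treating the mutual information. Section~\ref{sec:further} deduces the remaining bounds of Ref.~\cite{BF}, and Section~\ref{sec:conclusions} concludes. The appendices are not used for the main result. We do not discuss the simulations or the central limit theorems of Ref.~\cite{BF}, which concern particular ensembles and play no part in the bounds.

\section{Information carried by a scattering medium}\label{sec:info}

We adopt the model of Ref.~\cite{BF}. A lossless medium has $N\geq2$ eigenmodes with transmission eigenvalues $\tau_j\in[0,1]$. A photon enters in mode $X\in\{1,\ldots,N\}$, where the probability $p_j$ of $X=j$ is the fraction of the image power in mode $j$. Detectors on one side of the medium either register the photon in that mode or register nothing. Denoting the second outcome by $*$, the output $Y$ obeys
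\begin{align}
\Pr(Y=j\,|\,X=j)&=1-\eta_j,\nonumber\\
\Pr(Y=*\,|\,X=j)&=\eta_j, \label{eq:channel}
\end{align}
with $\eta_j=1-\tau_j$ in transmission and $\eta_j=\tau_j$ in reflection. This is an erasure channel with input dependent losses (see Ref.~\cite{Filippov} for a quantum version). Detection on both sides determines $X$ exactly and needs no analysis.

For a source $p=(p_1,\ldots,p_N)$ and a medium $\boldeta=(\eta_1,\ldots,\eta_N)$, the mutual information and capacity per photon are
\begin{align}
I(p,\boldeta)=I(X;Y),\qquad C(\boldeta)=\max_p I(p,\boldeta).
\end{align}
Here $I(X;Y)=H(X)-H(X|Y)=H(Y)-H(Y|X)$, where $H$ is the Shannon entropy and logarithms are natural.

An ensemble is any probability distribution of $\boldeta$ on $[0,1]^N$, so that arbitrary correlations between eigenvalues are allowed. Ensemble averages are marked by a bar. In $\bar C=E[C(\boldeta)]$ the source is optimised separately for each medium, whereas in $\bar I=E[I(p,\boldeta)]$ it is fixed. We write
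\begin{align}
\bar g=\sum_{j=1}^N\bar\eta_j,\qquad t=N-\bar g ,
\end{align}
so that $t$ is the mean total transmittance for measurements in transmission and the mean total reflectance for measurements in reflection.

One inequality will give both the lower and the upper bound. If a random variable $Z$ is independent of $X$, then $H(X)=H(X|Z)$, whilst $H(X|Y)\geq H(X|Y,Z)$ always holds. Subtracting,
\begin{align}
I(X;Y)\leq I(X;Y|Z). \label{eq:side}
\end{align}
This is also the standard explanation for the convexity of mutual information in the channel \cite{Gallager}.

\section{Universal bounds on mean capacity and information}\label{sec:bounds}

Let $c(x)$, $0\leq x\leq N$, be the piecewise linear function that interpolates the values
\begin{align}
c(K)=\log\min(K+1,N),\qquad K=0,\ldots,N .
\end{align}
Its successive slopes $\log\frac21,\log\frac32,\ldots,\log\frac{N}{N-1},0$ decrease, so $c$ is concave. The main result is the following.

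\emph{For the channel of \eqref{eq:channel}, every ensemble satisfies}
\begin{align}
\frac tN\log N\;\leq\;C(\bar\boldeta)\;\leq\;\bar C\;\leq\;c(t). \label{eq:main}
\end{align}
\emph{For every $t\in[0,N]$, each of the two outer bounds equals $\bar C$ for some ensemble with that value of $t$.}

With $k=\lfloor\bar g\rfloor<N$, the upper bound reads
\begin{align}
c(t)&=(k+1-\bar g)\log(N-k+1-\delta_{k0})\nonumber\\
&\quad+(\bar g-k)\log(N-k),
\end{align}
which is Eq.~(16) of Ref.~\cite{BF}. For $\bar g=N$ it is zero. The leftmost bound was stated in Ref.~\cite{BF} for balanced ensembles, i.e.\ those with all $\bar\eta_j$ equal, a restriction that we do not need.

We begin with the lower bounds. Send a uniform source through the medium $\bar\boldeta$. The input is known unless $Y=*$, which has probability $\bar g/N$. Hence $H(X|Y)\leq(\bar g/N)\log N$, which gives the first inequality of \eqref{eq:main}. Next send any source through a medium drawn from the ensemble independently of $X$. The pair $(X,Y)$ then obeys \eqref{eq:channel} with losses $\bar\boldeta$, so \eqref{eq:side} with $Z=\boldeta$ yields
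\begin{align}
I(p,\bar\boldeta)\leq E[I(p,\boldeta)]\leq\bar C. \label{eq:lower}
\end{align}
Maximising over $p$ gives the second inequality.

For the upper bound, fix a medium and draw a threshold $U$ uniformly from $(0,1)$, independently of $X$. Call mode $j$ \emph{open} if $\eta_j<U$. Set $Y=X$ if mode $X$ is open and $Y=*$ otherwise. Mode $j$ is open with probability $1-\eta_j$, so this rule realises \eqref{eq:channel}, and the number $K$ of open modes has mean $\sum_j(1-\eta_j)$. Once $U$ is given, $Y$ takes at most $K+1$ values, namely the open modes and $*$. Being a function of $X$, it also takes at most $N$ values. Thus, by \eqref{eq:side},
\begin{align}
I(X;Y)\leq I(X;Y|U)=H(Y|U)\leq E_U[c(K)]. \label{eq:threshold}
\end{align}
The right hand side does not involve the source and therefore bounds $C(\boldeta)$. Averaging over the medium as well, and applying Jensen's inequality to $c$, we obtain
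\begin{align}
\bar C\leq E[c(K)]\leq c(E[K])=c(t). \label{eq:average}
\end{align}

It remains to attain the bounds. If $\eta_j=1-t/N$ for all $j$, the modes open together with probability $t/N$. Then \eqref{eq:threshold} gives $C\leq(t/N)\log N$, so this non-random medium attains the lower bound. Now take a bimodal medium, with $K$ of the $\eta_j$ equal to zero and the rest equal to one. Choosing one input for each of its $\min(K+1,N)$ outputs, with equal probabilities, gives $I=c(K)$. Mix two such media, having $K=\lfloor t\rfloor$ and $K=\lceil t\rceil$, so that $E[K]=t$. Since $c$ is linear between these integers, the mixture attains $c(t)$. This completes the proof of the main result.

The mutual information of a fixed source is covered by the same steps. Let $f(A)$ be the output entropy when the set of open modes is $A$. Stopping \eqref{eq:threshold} before its last inequality gives $\bar I\leq E[f(A)]$, where $E[|A|]=t$. Thus $\bar I$ is at most its largest value over mixtures of bimodal media with the same $t$, which is the bound left to numerical maximisation in Ref.~\cite{BF}. To evaluate it, label the modes so that $p_1\geq\cdots\geq p_N$, put $r_K=\sum_{j>K}p_j$, and let $h$ interpolate linearly the values
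\begin{align}
h(K)=-\sum_{j=1}^Kp_j\log p_j-r_K\log r_K ,
\end{align}
with $0\log0=0$. Appendix~\ref{app:source} shows that $f(A)\leq h(|A|)$ and that $h$ is concave. Jensen's inequality and \eqref{eq:lower} then give
\begin{align}
I(p,\bar\boldeta)\leq\bar I\leq h(t). \label{eq:info}
\end{align}
Every non-random medium attains the lower bound. The mixture of two bimodal media used above attains the upper bound if its open modes are the brightest ones. For a balanced ensemble the lower bound equals $(t/N)H(X)$, because the event $Y=*$ is then independent of $X$ in the medium $\bar\boldeta$.

\section{Further informational bounds}\label{sec:further}

The bound of \eqref{eq:threshold} can be written explicitly for an individual medium. Label the modes now so that $\eta_1\leq\cdots\leq\eta_N$, and let $d_j=c(j)-c(j-1)$. Since $c(K)=\sum_{j\leq K}d_j$ and $\Pr(K\geq j)=1-\eta_j$,
\begin{align}
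C(\boldeta)\leq\sum_{j=1}^{N-1}(1-\eta_j)\log\frac{j+1}{j}. \label{eq:single}
\end{align}
The $d_j$ decrease, so $\sum_{j\in A}d_j\leq c(|A|)$ for every set $A$. Average this inequality over a set $A$ that contains each $j$ independently with probability $1-\eta_j$. The left hand side becomes the sum in \eqref{eq:single}, and the right hand side becomes the sum of $2^N$ terms whose ensemble average is Eq.~(11) of Ref.~\cite{BF}. That ensemble specific bound is therefore also implied by \eqref{eq:threshold}.

We next compare transmission and reflection, indicated by subscripts $\mathcal T$ and $\mathcal R$. Let $D$ record the side from which the photon leaves. Each observer is uncertain of $X$ only when the photon leaves from the other side, whence
\begin{align}
H(X|Y_{\mathcal T})+H(X|Y_{\mathcal R})=H(X|D)\leq H(X).
\end{align}
It follows that $H(X)\leq I_{\mathcal T}+I_{\mathcal R}\leq2H(X)$. Taking a uniform source for the lower bound, we also have $\log N\leq C_{\mathcal T}+C_{\mathcal R}\leq2\log N$. For an ensemble of mean total transmittance $t$, \eqref{eq:main} adds $\bar C_{\mathcal T}\leq c(t)$ and $\bar C_{\mathcal R}\leq c(N-t)$. Together with $C\leq\log N$, these are the constraints on the transmission-reflection plane found in Ref.~\cite{BF}.

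Byrnes and Foreman observed numerically that, for large $N$, their upper bound is close to the mean capacity $\bar C^b$ of the ensemble in which the $\eta_j$ are independent Bernoulli variables of mean $1-t/N$. Appendix~\ref{app:bernoulli} proves that, for $t>0$,
\begin{align}
0\leq c(t)-\bar C^b\leq 1/t. \label{eq:gap}
\end{align}
The difference is thus $O(1/N)$ when $t/N$ is fixed and positive.

We turn lastly to the variance $\sigma_C^2$ of the capacity, whose least value, zero, is attained by a non-random medium. Since $0\leq C\leq\log N$, we have $C^2\leq C\log N$ and hence $\sigma_C^2\leq\bar C(\log N-\bar C)$, an instance of the Bhatia-Davis inequality \cite{Bhatia}. By \eqref{eq:main},
\begin{align}
\sigma_C^2\leq x_0(\log N-x_0), \label{eq:var1}
\end{align}
where $x_0$ is the point of $[C(\bar\boldeta),c(t)]$ nearest to $\frac12\log N$. This is Eq.~(18) of Ref.~\cite{BF}.

For a second bound, let $\psi$ be the least concave function on $[0,N]$ with $\psi(K)\geq c(K)^2$ at the integers. From \eqref{eq:threshold},
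\begin{align}
C(\boldeta)^2\leq\big(E_U[c(K)]\big)^2\leq E_U[c(K)^2]\leq E_U[\psi(K)].\nonumber
\end{align}
Averaging as in \eqref{eq:average} and using $\bar C\geq C(\bar\boldeta)$ yields
\begin{align}
\sigma_C^2\leq\psi(t)-C(\bar\boldeta)^2. \label{eq:var2}
\end{align}
Put $m=\min(N-1,4)$. As checked in Appendix~\ref{app:moment}, $\psi(t)=(t/m)\log^2(m+1)$ for $t\leq m$, whilst for $t\geq m$ it interpolates $c(K)^2$ linearly between consecutive integers. Hence \eqref{eq:var2} is Eq.~(19) of Ref.~\cite{BF}.

Both variance bounds remain valid if $C(\bar\boldeta)$ is replaced by $(t/N)\log N$, and then depend only on $N$ and $t$. Their derivations also apply to the mutual information of a fixed source, with $c$, $\log N$ and $C(\bar\boldeta)$ replaced by $h$, $H(X)$ and $I(p,\bar\boldeta)$, and with $\psi$ defined from the values $h(K)^2$.

\section{Conclusions}\label{sec:conclusions}

In the eigenmode model of Byrnes and Foreman, a lossless medium acts on each photon as a bimodal medium selected by one random threshold. An observer who knows the threshold sees at most $\min(K+1,N)$ outcomes, and the mean of $K$ is the mean total transmittance (or reflectance). These two facts and Jensen's inequality give the sharp upper bound on the mean capacity. Disclosing the medium instead of the threshold gives the lower bound. The argument treats all ensembles alike, needs no separate care for eigenvalues equal to zero or one, and carries over to second moments and to the mutual information of a fixed source.

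\appendix

\section{Output entropy for a fixed source}\label{app:source}

Splitting an outcome of probability $a+b$ into outcomes of probabilities $a$ and $b$ raises the entropy by
\begin{align}
G(a,b)=(a+b)\log(a+b)-a\log a-b\log b.
\end{align}
This function is continuous and symmetric for $a,b\geq0$. It is non-decreasing in each argument, because $\partial G/\partial a=\log(1+b/a)$ for $a>0$. Opening a mode splits it off from the outcome $*$, so for $j\in B$
\begin{align}
f(B)-f(B\setminus\{j\})=G\Big(p_j,\sum_{l\notin B}p_l\Big). \label{eq:split}
\end{align}
Let $p_1\geq\cdots\geq p_N$, and suppose that $i<j$ with $i\notin A$ and $j\in A$. For $B=A\cup\{i\}$, \eqref{eq:split} shows that removing $j$ costs no more entropy than removing $i$. Replacing $j$ by $i$ in $A$ therefore does not decrease $f$. Finitely many such replacements turn $A$ into $\{1,\ldots,|A|\}$, so $f(A)\leq h(|A|)$. Moreover, \eqref{eq:split} gives $h(K)-h(K-1)=G(p_K,r_K)$. Both arguments are non-increasing in $K$, so $h$ is concave.

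\section{Independent Bernoulli eigenvalues}\label{app:bernoulli}

Put $s=t/N>0$. By Section~\ref{sec:bounds}, $\bar C^b=E[c(K)]$, where $K$ is binomial with parameters $N$ and $s$. We have
\begin{align}
E\Big[\frac1{K+1}\Big]=\int_0^1(1-s+sx)^N\,dx\leq\frac1{t+s},
\end{align}
so $E[\log(K+1)]\geq\log(t+s)$ by Jensen's inequality. Also $c(K)\geq\log(K+1)-1/N$ for $0\leq K\leq N$, and $c(t)\leq\log(t+1)$ by concavity of the logarithm. Therefore
\begin{align}
c(t)-\bar C^b\leq\log\frac{t+1}{t+s}+\frac1N\leq\frac{1-s}{t}+\frac st=\frac1t .
\end{align}
The other half of \eqref{eq:gap} follows from \eqref{eq:main}.

\section{Concave majorant for the second moment}\label{app:moment}

Consider the polygonal line through the points $(K,c(K)^2)$ for $K=0,m,m+1,\ldots,N$. Every concave majorant lies on or above it. To identify it with $\psi$, we check that it lies above the omitted points and is concave.

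Write $a_K=\log^2(K+1)$. For $K=1,\ldots,5$, the ratios $a_K/K$ are $0.480$, $0.603$, $0.641$, $0.648$ and $0.642$ to three decimal places. They increase up to $K=4$, so the first segment lies above the points with $0<K<m$. If $N\leq5$, the only other segment is horizontal, and concavity follows. If $N\geq6$, the slopes are
\begin{align}
a_4/4,\quad a_5-a_4,\quad\ldots,\quad a_{N-1}-a_{N-2},\quad 0 .
\end{align}
The first exceeds the second because $a_5/5<a_4/4$. The differences that follow are positive and decreasing, since $\log^2(x+1)$ is increasing and has second derivative $2[1-\log(x+1)]/(x+1)^2<0$ for $x\geq4$. The line is thus concave in this case too.

\begin{thebibliography}{99}
\bibitem{Popoff} S.~Popoff, G.~Lerosey, M.~Fink, A.~C. Boccara and S.~Gigan, ``Image transmission through an opaque material,'' Nat. Commun. \textbf{1}, 81 (2010).
\bibitem{Bertolotti} J.~Bertolotti \emph{et al.}, ``Non-invasive imaging through opaque scattering layers,'' Nature \textbf{491}, 232 (2012).
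\bibitem{Moustakas} A.~L. Moustakas \emph{et al.}, ``Communication through a diffusive medium: coherence and capacity,'' Science \textbf{287}, 287 (2000).
\bibitem{Skipetrov} S.~E. Skipetrov, ``Information transfer through disordered media by diffuse waves,'' Phys. Rev. E \textbf{67}, 036621 (2003).
\bibitem{BF} N.~Byrnes and M.~R. Foreman, ``Universal bounds for imaging in scattering media,'' New J. Phys. \textbf{22} (2020), doi:10.1088/1367-2630/aba063; arXiv:2002.11420. Equation numbers refer to the arXiv version.
\bibitem{ElGamal} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory} (Cambridge University Press, 2011), p.~626.
\bibitem{Yang} S.~Yang, R.~Xu, J.~Chen and J.-K. Zhang, ``Intrinsic capacity,'' arXiv:1706.06858 (2017).
\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art} (Springer, 1983), pp.~235--257.
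\bibitem{Cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~2.
\bibitem{Filippov} S.~N. Filippov, ``Capacity of trace decreasing quantum operations and superadditivity of coherent information for a generalized erasure channel,'' arXiv:2101.05686 (2021).
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication} (Wiley, 1968), Sec.~4.4.
\bibitem{Bhatia} R.~Bhatia and C.~Davis, ``A better bound on the variance,'' Am. Math. Monthly \textbf{107}, 353 (2000).
\end{thebibliography}

\end{document}
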